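\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RtoL}{\text{RevtoL}\xspace}
\newcommand{\ALG}{\textsc{ALG}\xspace}
\newcommand{\OPT}{\textsc{OPT}\xspace}

\begin{document}

\title{A Short Analysis of Revoke-to-the-Left on a Simple Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A simple chain is a row of $n$ unit intervals in which exactly the consecutive ones overlap. Li, Lavasani and Pankratov proved that, on simple chains presented in uniformly random order, the interval selection algorithm Revoke-to-the-Left has competitive ratio $2(1-1/\sqrt{e})$. We give a one-page proof that uses no recurrences or generating functions. It rests on a single first-order linear differential equation for the expected number of selected intervals, and it shows that for every $n$ the final expectation lies between $(1-1/\sqrt{e})n$ and $(1-1/\sqrt{e})n+1$.
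\end{abstract}

\section{Introduction}

In unweighted Online Interval Selection with revoking, an algorithm sees intervals one at a time and maintains a selection of pairwise disjoint intervals. It either rejects the new interval, or accepts it and revokes the selected intervals that overlap it. An interval that has been rejected or revoked is lost for good. The goal is to finish with as many intervals as possible.

In the \emph{random order model}, the input set $I$ is fixed and is presented in a uniformly random order. Write $\ALG(I)$ for the size of the algorithm's final selection and $\OPT(I)$ for the largest number of pairwise disjoint intervals in $I$. The \emph{competitive ratio} on a class of inputs is the largest $\rho$ such that $\mathbb{E}[\ALG(I)] \ge \rho\cdot\OPT(I)-b$ throughout the class, for some constant $b$. Our class consists of the \emph{simple chains}: unit intervals numbered $1,\ldots,n$ from left to right, where distinct intervals $i$ and $j$ overlap if and only if $|i-j|=1$. For such an input, $\OPT=\lceil n/2\rceil$.

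Borodin and Karavasilis~\cite{BK23} showed that, for intervals of a single length, a deterministic memoryless algorithm cannot beat the ratio $1/2$ in the random order model unless it revokes in only one direction. This led Li, Lavasani and Pankratov~\cite{LLP26} to study the one-directional algorithm Revoke-to-the-Left (\RtoL). Their main theorem \cite[Theorem~2]{LLP26} says that its ratio on simple chains in random order is $2(1-1/\sqrt{e})\approx 0.7869$. Their proof, the only earlier one we know of, counts the permutations for which a given interval is selected. A case analysis of the last arrival yields a recurrence, which four corollaries turn into an alternating series involving the numbers of self-inverse permutations. The series is then summed using an exponential generating function, a second-order differential equation and an integral representation.

We prove the same theorem directly, with an additive error of at most one interval for every $n$. The idea is to follow the \emph{size} of the selection over time. On a simple chain a revocation exchanges one interval for another, so it can be ignored. The size grows exactly when an interval arrives whose left neighbor is not selected and whose right neighbor has not yet arrived. With independent arrival times, these two conditions are independent at any given moment. Summing over the intervals then expresses the growth rate of the expected size in terms of the expected size itself, up to one boundary term.

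Independent arrival times and rate equations are standard tools for greedy selection \emph{without} revoking, also known as random sequential adsorption; see the survey by Evans~\cite{Eva93}. The works closest in method are those of Gerin~\cite{Ger15}, who used arrival times to give a short proof of the constant $1-e^{-2}$ for parking on a path, and of Krivelevich, M\'esz\'aros, Michaeli and Shikhelman~\cite{KMMS20}, who used them to derive differential equations for greedy independent sets. Both pass through an infinite graph, whereas we stay on the finite chain. The observation that an interval is unaffected by those on its right, part~(i) of Lemma~\ref{lem:local}, comes from \cite[Lemma~3]{LLP26}. We reprove it below, and no result from the cited papers is assumed.

\section{Revoke-to-the-Left with random arrival times}

On a simple chain, \RtoL handles the arrival of interval $i$ as follows. If interval $i-1$ is currently selected, then $i$ is rejected. Otherwise $i$ is accepted, and interval $i+1$ is revoked if it is currently selected. To cover the two ends of the chain, we regard $0$ and $n+1$ as intervals that never arrive.

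\begin{theorem}\label{thm:main}
    Let $E_n$ be the expected size of the final selection of \RtoL on a simple chain of $n\ge 1$ intervals presented in uniformly random order. Then
    \begin{equation}\label{eq:main}
        \Bigl(1-\frac{1}{\sqrt e}\Bigr)n \;\le\; E_n \;\le\; \Bigl(1-\frac{1}{\sqrt e}\Bigr)n+1 .
    \end{equation}
    In particular, the competitive ratio of \RtoL on simple chains in the random order model is exactly $2(1-1/\sqrt e)$.
\end{theorem}

Let $T_1,\ldots,T_n$ be independent and uniform on $[0,1]$, and let interval $i$ arrive at time $T_i$. Almost surely these times are distinct, and the order they define is uniformly random. Let $p_i(t)$ be the probability that interval $i$ is selected at time $t$, that is, after all arrivals in $[0,t]$ have been handled. Then $p_0=0$, and the expected size of the selection at time $t$ is
\[
    f(t)=\sum_{i=1}^n p_i(t), \qquad\text{with } f(0)=0 \text{ and } f(1)=E_n .
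\]
Each $p_i$ is continuous, since the selection changes only at an arrival, and so $|p_i(t)-p_i(s)|\le n|t-s|$.

\begin{lemma}\label{lem:local}
    Let $1\le i\le n$.

    (i) Whether interval $i$ is selected at a given time $t$ is determined by $T_1,\ldots,T_i$.

    (ii) The arrival of interval $i$ increases the size of the selection by one if, at that moment, $i-1$ is not selected and $i+1$ has not arrived. Otherwise it leaves the size unchanged.
\end{lemma}

\begin{proof}
    (i) Interval $i$ is selected at time $t$ if and only if $T_i\le t$ and interval $i-1$ is unselected throughout $[T_i,t]$. The claim follows by induction on $i$.

    (ii) If $i-1$ is selected, then $i$ is rejected and nothing changes. Suppose it is not, so that $i$ is accepted. If $i+1$ has not arrived, nothing is revoked and the size grows by one. If $i+1$ has arrived, then it was accepted and is still selected, because only $i$ can cause its rejection or revocation. In this case $i$ replaces $i+1$ and the size stays the same.
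\end{proof}

Taking expectations gives the one equation we need.

\begin{proposition}\label{prop:rate}
    For $t\in[0,1]$, we have $f'(t)=(1-t)\bigl(n-f(t)\bigr)+r(t)$, where $0\le r(t)\le 1$.
\end{proposition}

\begin{proof}
    Fix $i$ and $s\in[0,1]$. By Lemma~\ref{lem:local}(i), the event that $i-1$ is not selected at time $s$ depends only on $T_1,\ldots,T_{i-1}$. Hence this event, the event that $i+1$ has not arrived by time $s$, and the variable $T_i$ are mutually independent. By Lemma~\ref{lem:local}(ii), given $T_i=s$, the arrival of $i$ increases the size with probability
    \[
        (1-s)\bigl(1-p_{i-1}(s)\bigr) \quad\text{if } i<n,
        \qquad\qquad
        1-p_{n-1}(s) \quad\text{if } i=n .
    \]
    The size at time $t$ is the number of increases so far. Thus $f(t)$ is the integral over $s\in[0,t]$ of the sum of these $n$ probabilities. They are continuous in $s$, so
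    \[
        f'(t)=(1-t)\sum_{i=1}^{n}\bigl(1-p_{i-1}(t)\bigr)+t\bigl(1-p_{n-1}(t)\bigr).
    \]
    The sum on the right equals $n-f(t)+p_n(t)$. This gives the stated equation with
    \[
        r(t)=(1-t)\,p_n(t)+t\bigl(1-p_{n-1}(t)\bigr),
    \]
    which lies in $[0,1]$ because it is a convex combination of two probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let $g(t)=e^{-(1-t)^2/2}\bigl(f(t)-n\bigr)$. By Proposition~\ref{prop:rate},
    \[
        g'(t)=e^{-(1-t)^2/2}\Bigl(f'(t)-(1-t)\bigl(n-f(t)\bigr)\Bigr)=e^{-(1-t)^2/2}\,r(t)\in[0,1].
    \]
    Therefore $g(1)-g(0)=E_n-n+n/\sqrt e$ lies in $[0,1]$, which is \eqref{eq:main}.

    Now put $\rho=2(1-1/\sqrt e)<1$. Since $n/2\le\OPT\le (n+1)/2$, we obtain from \eqref{eq:main} that
    \[
        \rho\cdot\OPT-\tfrac12\;\le\; E_n\;\le\;\rho\cdot\OPT+1 .
    \]
    The first inequality shows that the competitive ratio is at least $\rho$. The second, as $n\to\infty$, rules out every larger value.
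\end{proof}

We remark that the proof explains the square root in the constant. The factor $1-t$ in Proposition~\ref{prop:rate} is the probability that the right neighbor is still to come. The exponent $1/2=\int_0^1(1-t)\,dt$ in $e^{-1/2}$ is therefore the probability that an interval arrives before its right neighbor.

\end{document}
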